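# Unmatchable encodings are no better than small quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The first NeuraCrypt challenge asks an adversary to match $N$ known records to their shuffled encodings. Carlini et al. (arXiv 2021) solved it for NeuraCrypt. We ask how useful *any* encoder can be if it survives this challenge, and we answer for every data distribution and concept class, up to logarithmic factors.

With a $\kappa$-bit key and a learner that uses $m\le N$ samples, the threshold is $M^*=\min(\kappa,\sqrt{mN})$. Every quantizer with somewhat fewer than $M^*$ cells can be turned into an essentially equally accurate encoder on which an unbounded adversary gets $1+o(1)$ matches, as random guessing does. Every encoder that is noticeably more accurate than the best quantizer with $M$ cells, where $M^*\ll M\ll N$, gives up $\Omega(M)$ matches.

## 1 Introduction

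An instance encoding replaces each sensitive record $x$ by a string $E(x,k)$, where $k$ is a secret key. We want two things from it:

1. **Utility:** Someone who labels the encodings for a task of their choice can train an accurate classifier.
2. **Privacy:** Someone who knows the original records cannot tell which encoding belongs to which record.

Carlini et al. [CGJ+21] showed that NeuraCrypt [YEO+21] fails the second requirement completely. Their attack exploits the design of that scheme, and their impossibility theorem concerns idealized encoders that are given the concept. Neither says how much utility a better design could keep while winning the same game. We determine this.

### 1.1 Keyed Encoders

A *learning problem* consists of a distribution $\mathcal D$ on a finite set $X$, a class $C$ of at least two Boolean concepts, and a distribution $\mathcal P$ on $C$. All may depend on $N$, and asymptotics are as $N\to\infty$. We write $\ell=\log_2N$.

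An *$(m,\kappa)$-scheme* consists of a key distribution on $\{0,1\}^\kappa$, a randomized encoder $E(x,k)$ with finite range, and a learner. The learner receives $m$ independent examples $(E(x_i,k),c(x_i))$ and outputs a classifier. The *error* of the scheme is the probability that this classifier fails to predict $c(x)$ from a fresh $E(x,k)$, where $c\gets\mathcal P$ and $x\gets\mathcal D$. The encoder is not told $c$. We assume $\kappa\ge1$ and $\ell^2\log_2|C|\le m\le N$, so the class is learnable in the clear and the training set is no larger than the release.

Our benchmark uses no key. For a table of predictions $g\in\{0,1\}^C$, let $\operatorname{dist}(x,g)=\Pr_{c\gets\mathcal P}[g(c)\ne c(x)]$. The error of the best *quantizer with $M$ cells* is
$$\operatorname{err}(M)=\min_{g_1,\dots,g_M}\ \mathbb E_{x\gets \mathcal D}\min_i\operatorname{dist}(x,g_i).$$

### 1.2 Privacy Game

We use the game of [CGJ+21, §1.2], with independently sampled records.

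**Setup.** The learning problem and the scheme are public.

**Alice** samples a key $k$ and originals $x_1,\dots,x_N\gets\mathcal D$. She computes $y_i=E(x_i,k)$ with fresh coins, and sends the originals together with a uniformly shuffled list of the encodings.

**Bob** outputs a matching between the two lists. The *score* of the scheme is the largest expected number of correct pairs that any Bob achieves. Random guessing achieves $1$.

### 1.3 Results

Publishing the cell of each record gives error $\operatorname{err}(M)+o(1)$ and score at most $M$ (Lemma 3). A key either removes this leakage or barely helps.

**Theorem 1.** *Let $M^*=\min(\kappa,\sqrt{mN})$. For every learning problem:*

*(a) If $1\le M\le M^*/\ell^{16}$, some $(m,\kappa)$-scheme has error at most $\operatorname{err}(M)+o(1)$ and score $1+o(1)$.*

*(b) Fix $\delta>0$. If $\ell^6M^*\le M\le N/\ell$, every $(m,\kappa)$-scheme with error at most $\operatorname{err}(M)-\delta$ has score $\Omega_\delta(M)$.*

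So however long its key, an encoder that wins the game is no more useful than a summary of $\frac12\log_2(mN)+O(\log\log N)$ bits per record.

Table 1 specializes our results to independent concepts. The optimal score jumps from $1$ to a power of $N$. In Section 4 we also show that, against efficient adversaries, this barrier can be bypassed exactly when one-way functions exist.

| Information needed per record, in units of $\ell$ bits | Smallest possible score |
|---|---|
| $\rho<\theta$ | $1+o(1)$ |
| $\theta<\rho\le1$ | $N^{\rho+o(1)}$ |
| $\rho>1$ | $(1-\eta/\eta_1+o(1))N$ |

*Table 1: Learning independent concepts with error $\eta$, when $M^*\approx N^\theta$. Theorem 2 defines the parameters.*

**Prior work.** Carlini et al. [CDG+21] give distinguishing attacks on unkeyed encoders, and we borrow their idea of using classifiers for many concepts as a similarity measure. Xiao, Suh and Devadas [XSD24] rule out worst-case cryptographic security for learnable encodings, and prove PAC Privacy guarantees for noisy masking and mixing. Distinguishing attacks do not decide the matching game, in which Bob chooses nothing and sees no aligned pair. Syfer [YQE+22] is trained to resist matching and is evaluated empirically. PEOPL [EYD+23] measures privacy by the entropy of the key.

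Database alignment has sharp recovery thresholds for a known channel [CMK18]. Wang and Hu [WH26] give thresholds for unknown Gaussian channels, and show that a sufficiently small family of candidate channels costs nothing. Our Proposition 3 is in that spirit. Theorem 1 concerns a different regime, in which even the key need not allow a constant fraction of matches, and it optimizes over all channels. We know of no earlier appearance of the $\sqrt{mN}$ threshold.

**Scope.** Our attacks take exponential time. We treat encoders that act on one record at a time. The logarithmic factors are not optimized, so the bounds give no numerical guarantee at the size of the actual challenge.

## 2 Our Attack

The attack uses the scheme's own learner against it:

1. Show that $m$ known pairs would let Bob shortlist the original of each encoding, and that shortlists yield matches (§2.1).
2. Guess the known pairs, and test each guess on the shuffled data (§2.2).
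3. When the shortlists are very small, recover the matching outright (§2.3).

Besides the Chernoff, Hoeffding and Bernstein bounds, we use McDiarmid's inequality [McD89]. If changing one of $n$ independent inputs changes $F$ by at most $L$, then each tail of $F-\mathbb EF$ beyond $s$ has probability at most $e^{-2s^2/(nL^2)}$.

### 2.1 Recover shortlists

A *$p$-shortlist* is a map $h$ from encodings to subsets of $X$, with $\mathcal D(h(y))\le p$ for all $y$. Its accuracy under key $k$ is $\alpha_k(h)=\Pr[x\in h(E(x,k))]$. A *$(p,\alpha)$-decoder* is a deterministic map from $m$ pairs $(x,y)$ to a $p$-shortlist. Its expected accuracy must be at least $\alpha$ when the key is random and the pairs are independent records $(x,E(x,k))$.

#### 2.1.1 Turn the learner into a decoder

**Lemma 1.** *A scheme with error at most $\operatorname{err}(M)-\delta$ has a $(2/(\delta M),\,\delta/2)$-decoder.*

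*Proof.* Let $p=2/(\delta M)$. We build a quantizer by the usual greedy covering procedure. Start with the function $r\equiv1$ on $X$. While there is a table $g$ for which
$$B(g)=\{x:\operatorname{dist}(x,g)\le r(x)-\delta/2\}$$
has mass greater than $p$, replace $r$ by $\min(r,\operatorname{dist}(\cdot,g))$. Each step lowers $\mathbb Er$ by more than $1/M$, so there are fewer than $M$ steps. At the end, $\mathbb Er\ge\operatorname{err}(M)$ and every $B(g)$ has mass at most $p$.

Fix the coins of the learner and its classifiers without increasing the error. Given $m$ known pairs, train a classifier for every $c\in C$. Let $g_y$ be the table of their predictions on $y$, and set $h(y)=B(g_y)$. Since $r\le1$,
$$\operatorname{dist}(x,g_y)\ge r(x)-\delta/2-\mathbf 1[x\in h(y)].$$
Taking expectations shows that the expected accuracy is at least $\delta/2$. ∎

#### 2.1.2 Turn shortlists into matches

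Given $n\le N$ originals and $n$ encodings, let $G_h$ be the bipartite graph that joins $y_i$ to $x_j$ when $x_j\in h(y_i)$. Let $\operatorname{cor}(h)$ count its correct edges, those with $i=j$. Put
$$d=\lceil6(Np+\ell)\rceil,$$
and call $h$ *sparse* if every encoding has degree at most $d$. On independent records, a fixed $p$-shortlist is sparse except with probability $N2^{-d}\le N^{-5}$, by the Chernoff bound.

**Lemma 2.** *Given a sparse $h$ and $\varepsilon\in(0,1]$, Bob can obtain $\varepsilon(\operatorname{cor}(h)-\varepsilon n)/d$ correct pairs in expectation.*

*Proof.* Delete the originals of degree greater than $d/\varepsilon$. There are at most $\varepsilon n$ of them, so at most $\varepsilon n$ correct edges disappear. By König's edge-coloring theorem, the remaining edges split into at most $d/\varepsilon$ matchings. Output a random one, completed arbitrarily. ∎

### 2.2 Remove the known pairs

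Bob can enumerate all guesses for the known pairs, but he must recognize a good guess. The existence of a large matching in $G_h$ is no evidence, because wrong edges may vastly outnumber correct ones.

Instead, he checks whether the shortlists cover *Alice's* originals slightly more often than they cover fresh samples. Correlated sampling fluctuations also underlie the tests for the broken sample problem [BH05, JWX25], where the joint law is known. Here even the law of the encodings is secret, and the test must work for $N^m$ guesses at once.

**Proposition 1.** *Let $b=(m+1)\ln N$. If a scheme has a $(p,\alpha)$-decoder and $N/d\ge1600\,\alpha^{-2}\sqrt{bN}$, its score is at least $\alpha^2N/(16d)$.*

*Proof.* Put $\varepsilon=\alpha/4$, $\Lambda=\lceil d/\varepsilon\rceil$ and $n=N-m$. The hypothesis reads
$$d\sqrt{b/N}\le\varepsilon^2/100.\tag{1}$$
In particular, $n\ge N/2$ and $m\le\sqrt{nb}$.

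*The attack.* Bob tries every assignment of distinct originals to the first $m$ encodings. The decoder turns each assignment into a candidate $h$, and he forms $G_h$ on the remaining $n$ originals and $n$ encodings. Let $w(x)$ count the remaining encodings $y_i$ with $x\in h(y_i)$, and let
$$T(h)=\sum_j\min(w(x_j),\Lambda)-n\,\mathbb E_{x\gets\mathcal D}\min(w(x),\Lambda).$$
He selects a sparse candidate $\hat h$ maximizing $T$, and applies Lemma 2.

*The mean.* First fix $k$ and $h$, and take $n$ independent records. Let $w'$ be the count $w$ with $y_1$ omitted. For every $x$,
$$\min(w(x),\Lambda)=\min(w'(x),\Lambda)+\mathbf 1[x\in h(y_1),\ w'(x)<\Lambda].$$
The first term has the same expectation at $x_1$ as at a fresh $x$. Hence $\bar T(h):=\mathbb ET(h)$ satisfies
$$\bar T(h)/n=\Pr[x_1\in h(y_1),\,w'(x_1)<\Lambda]-\Pr[x\in h(y_1),\,w'(x)<\Lambda].$$
Markov's inequality gives $\Pr[w'(x_1)\ge\Lambda]\le np/\Lambda$, so
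$$\alpha_k(h)-np/\Lambda-p\ \le\ \bar T(h)/n\ \le\ \alpha_k(h).\tag{2}$$

*Concentration.* We use a Lipschitz extension from node differential privacy [KNRS13]. Define $\tilde T$ by replacing the first sum in $T$ with the largest number of edges in a subgraph of $G_h$ of maximum degree at most $\Lambda$. Then $\tilde T=T$ whenever $h$ is sparse. Since always $|\tilde T-T|\le N^2$, we get $|\mathbb E\tilde T-\bar T|\le1$.

Replacing one original and one encoding changes the subgraph term by at most $2\Lambda$, and the other term by at most $np\le\Lambda$. By the McDiarmid and Hoeffding inequalities, except with probability $4e^{-2b}$,
$$|\tilde T-\mathbb E\tilde T|\le3\Lambda\sqrt{nb},\qquad \operatorname{cor}(h)\ge n\alpha_k(h)-\sqrt{nb}.$$

Now consider one of Bob's assignments. Condition on $k$ and on the at most $2m$ records it touches. This fixes $h$. Its graph contains at least $n-m$ untouched records, so it differs from a graph on $n$ independent records by at most $m$ replacements. There are at most $N^m$ assignments. Thus, except with probability $1/N$, every candidate satisfies
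$$|\tilde T(h)-\bar T(h)|\le7\Lambda\sqrt{nb},\qquad\operatorname{cor}(h)\ge n\alpha_k(h)-2\sqrt{nb},\tag{3}$$
and the candidate $h^*$ from the true assignment is sparse.

*The score.* Combining $T(\hat h)\ge T(h^*)$ with (2) and (3) gives
$$\operatorname{cor}(\hat h)/n\ \ge\ \alpha_k(h^*)-np/\Lambda-p-16\Lambda\sqrt{b/n}.$$
By (1), the three losses are at most $\varepsilon/6$, $\varepsilon/600$ and $0.46\,\varepsilon$, and the failure probability is at most $\varepsilon/100$. Counting failures as zero, we get $\mathbb E\operatorname{cor}(\hat h)\ge(\alpha-\varepsilon)n$. Lemma 2 gives a score of at least $\varepsilon(\alpha-2\varepsilon)n/d\ge\alpha^2N/(16d)$. ∎

When the key is short, Bob can enumerate keys instead. Each key also predicts the law of the encodings, which allows a more sensitive test. We give it in Appendix A.

**Proposition 2.** *Fix $\alpha>0$. If a scheme has a $(p,\alpha)$-decoder with $p\ge1/N$ and $p(\kappa+\ell)\ell^4\to0$, its score is $\Omega_\alpha(N/d)$.*

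*Proof of Theorem 1(b).* Lemma 1 gives a decoder with $p=2/(\delta M)$ and $\alpha=\delta/2$. Since $M\le N/\ell$, we have $N/d=\Theta_\delta(M)$. If $M^*=\sqrt{mN}$, apply Proposition 1. If $M^*=\kappa$, then $p(\kappa+\ell)\ell^4=O_\delta(1/\ell)$, and Proposition 2 applies. ∎

### 2.3 Completely break accurate schemes

**Proposition 3.** *A scheme with a $(p,\alpha)$-decoder has score at least $\alpha N-O(N^2p+m\ell)$.*

*Proof.* Bob forms the candidates of Proposition 1 and outputs the largest matching in any of their graphs. Its size is at least $\operatorname{cor}(h^*)$, whose mean is at least $\alpha(N-m)$.

Let $q=\lceil8N^2p+(m+1)\ln N\rceil$. Fix an assignment and condition as before. The probability that the untouched records span $q$ wrong edges on $2q$ distinct records is at most
$$\binom{N^2}{q}p^q\le(eN^2p/q)^q\le e^{-q}.$$
So, except with probability $1/N$, this happens for no assignment.

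In a matching, each wrong edge shares a record with at most two other edges, so $3q$ wrong edges contain $q$ on distinct records. At most $2m$ further edges meet touched records. Hence the selected matching has at most $3q+2m$ wrong edges. ∎

## 3 Our Encoder

We now prove Theorem 1(a). Secretly renaming the cells of a quantizer is not enough, because Bob knows exactly how many originals lie in each cell and can compare counts.

We hide the counts by replacing a few encodings with decoys, as in the privacy blanket of the shuffle model [BBGN19]. Our decoys come from a *secret* distribution, so their counts fluctuate far more than those of the real records.

### 3.1 Construct the scheme

**Equalize the cells.** Take an optimal quantizer with $M$ cells, and a power of two $S$ with $\ell M\le S<2\ell M$. Lay the cells along $[0,1)$ as intervals whose lengths are their probabilities. Given $x$, choose a uniform point in its cell's interval, and let $u$ record which of $S$ equal subintervals contains it.

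Then $u$ is uniform, and it determines the cell except with probability $M/S\le1/\ell$. So there are tables $g_u$ with $\mathbb E\operatorname{dist}(x,g_u)\le\operatorname{err}(M)+1/\ell$. We identify the values of $u$ with $\mathbb F_2^{\log_2S}$.

**Choose the key.** Let $a$ be the largest power of two not exceeding $\min(S,m/\ell^2)$. Either $a=S$ or $a>m/(2\ell^2)$. In both cases, $S<2\sqrt{mN}/\ell^{15}$ and $m\le N$ give, for large $N$,
$$S\le\sqrt{aN}/\ell^7,\qquad N/a\ge N/S\ge\ell^{14}.\tag{4}$$
Fix a subspace of index $a$, and call its cosets *blocks*. Let $\Gamma$ be the group of permutations that act on each block as a translation, possibly onto another block. Then $|\Gamma|\le S^a$.

The key consists of a uniform $\pi\in\Gamma$ and an independent probability vector $\vartheta$ on the $S$ symbols. We draw $\vartheta$ from the Dirichlet distribution with all parameters equal to $\beta=\lceil\ell^3\rceil$. Rounding its entries to multiples of $N^{-5}$ changes the game by statistical distance at most $N^{-3}$, and leaves a key of $O(S\ell)\le\kappa$ bits. We may therefore analyze the unrounded scheme.

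**Encode.** With probability $1-1/\ell$, output $\pi(u)$. Otherwise output a *decoy* drawn from $\vartheta$.

**Learn.** Minimize empirical error over the classifiers $y\mapsto g_{\sigma^{-1}(y)}(c')$, for $\sigma\in\Gamma$ and $c'\in C$. There are $2^{O(m/\ell)}$ of them, so the expected excess error is $O(\ell^{-1/2})$. The choice $(\pi,c)$ has average error at most $\operatorname{err}(M)+2/\ell$. This proves the utility claim.

### 3.2 Bound Bob's score

Let $H$ be the histogram of the encodings.

**Lemma 3.** *For any scheme and any Bob, there are indices $\phi(v)$, which are randomized functions of the originals and $H$, such that his expected number of correct pairs is $\sum_v\Pr[y_{\phi(v)}=v]$.*

*Proof.* The shuffled list is a uniform arrangement of $H$. Given this list and all records, a position showing $v$ belongs to a uniformly random one of the $H(v)$ records encoded as $v$. Let $\phi(v)$ be Bob's guess at a uniformly random position showing $v$, and let it be arbitrary if there is none. ∎

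In particular, each output value contributes at most $1$ to the score. For our scheme we show that each contributes at most $(1+o(1))/S$. We call probability $1-N^{-\omega(1)}$ *overwhelming*.

#### 3.2.1 Compute the posterior

Give Bob the larger view $Z$, consisting of the originals, their values $u_i$, the set of decoy records, and $H$. Let $N_0$ be the number of decoys and $z$ their histogram.

The vector $\vartheta$ consists of normalized independent Gamma$(\beta)$ variables. Each is $\beta(1\pm\ell^{-1/2})$ with overwhelming probability. Chernoff bounds and (4) then give, with overwhelming probability and uniformly in $v$,
$$z(v)=(1+o(1))N_0/S,\qquad z(v)\ge z_0:=N/(4\ell S).\tag{5}$$

Given $N_0$, the histogram $z$ is Dirichlet-multinomial. Its probability is proportional to $\prod_vW(z(v))$, where $W(s)=\binom{s+\beta-1}{\beta-1}$ for $s\ge0$ and $W(s)=0$ otherwise. Let $n^\sigma$ be the histogram of $\sigma(u_i)$ over the non-decoy records. Then
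$$\Pr[\pi=\sigma\mid Z]\ \propto\ \prod_vW\big(H(v)-n^\sigma(v)\big).\tag{6}$$

#### 3.2.2 Move two blocks

For a block $B$ and a vector $e$, the *move* $\iota_{B,e}\in\Gamma$ adds $e$ on $B\cup(B+e)$ and fixes everything else. It is an involution. Given $Z$, call $\sigma$ *stable* if, for every move $\iota$, the posterior probability of $\sigma\circ\iota$ is at least $1-1/\ell$ times that of $\sigma$.

**Lemma 4.** *The true permutation $\pi$ is stable with overwhelming probability.*

*Proof.* Condition on $\pi$, the set of decoys, and a histogram $z$ satisfying (5). The $u_i$ remain independent and uniform. Fix a move $\iota$ and put
$$\xi=n^\pi-n^{\pi\circ\iota}=\sum_{i\text{ not a decoy}}\big(\mathbf 1_{\pi(u_i)}-\mathbf 1_{\pi(\iota(u_i))}\big).$$
The summands are independent and have mean zero. Each is nonzero with probability at most $2/a$, and all are supported on one fixed set of at most $2S/a$ symbols. By Bernstein's inequality and (4), with overwhelming probability,
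$$\max_v|\xi(v)|\le\ell\sqrt{N/S}\le z_0/2.$$

The function $\psi(s)=\ln W(s)=\sum_{i=1}^{\beta-1}\ln(1+s/i)$ satisfies $0\le\psi'(s)\le\beta/s$ and $|\psi''(s)|\le\beta/s^2$ for $s>0$. By (6) and Taylor's theorem, the logarithm of the posterior ratio of $\pi\circ\iota$ to $\pi$ is
$$\sum_v\psi'(z(v))\,\xi(v)+O\Big(\frac{\beta}{z_0^2}\sum_v\xi(v)^2\Big).$$
The remainder is $O(\ell^7S^2/(aN))=O(\ell^{-7})$.

The linear term is a sum over records of independent mean-zero variables. Each is bounded by $\beta/z_0$ and is nonzero with probability at most $2/a$. By Bernstein's inequality, with overwhelming probability its absolute value is at most
$$(\beta/z_0)\,\ell\sqrt{N/a}=O\big(\ell^5S/\sqrt{aN}\big)=O(\ell^{-2}).$$
A union bound over the at most $S^2$ moves finishes the proof. ∎

*Proof of Theorem 1(a).* Let $\mathcal G$ be the event that (5) holds and $\pi$ is stable. It is determined by $(Z,\pi)$. Fix $Z$, a symbol $v$ and a record $j$. We claim that
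$$\Pr[y_j=v,\ \mathcal G\mid Z]\le(1+o(1))/S.\tag{7}$$

Suppose $j$ is a decoy. Given also $\pi$, the decoy outputs are exchangeable with histogram $z$. So $y_j=v$ with probability $z(v)/N_0$, and (7) follows from (5).

Otherwise $y_j=\pi(u_j)$. Let $B$ be the block of $u_j$. For each of the $S$ vectors $e$, the map $\sigma\mapsto\sigma\circ\iota_{B,e}$ injects $\{\sigma:\sigma(u_j)=v\}$ into $\{\sigma:\sigma(u_j+e)=v\}$. These target sets are disjoint. Therefore
$$1\ge S(1-1/\ell)\Pr[\pi(u_j)=v,\ \pi\text{ stable}\mid Z],$$
which proves (7).

By Lemma 3, the score is at most $1+o(1)+S\Pr[\neg\mathcal G]=1+o(1)$. ∎

**Remark 1.** Suppose Alice also publishes a balanced binary label with each encoding. She can run the construction separately on the two label classes, with independent keys. The game splits in two, and the proof holds for any number of records between $N/3$ and $N$. The score is then $2+o(1)$, and Bob already gets $2-o(1)$ from the labels alone.

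## 4 Theoretical Insights

We now let $\mathcal D$ be uniform on $\{0,1\}^t$, and let $\mathcal P$ be uniform on the $t$ coordinate functions. This models the independent balanced concepts of [CDG+21].

**Notation.** Fix $\tau>0$, and let $H_2$ be the binary entropy. For $0<r<\tau$, define $\eta_r\in(0,1/2)$ by $\tau(1-H_2(\eta_r))=r$. When $t=\lceil\tau\ell\rceil$, the rate-distortion theorem for a fair coin [Sha59] says that $\operatorname{err}(\lfloor N^r\rfloor)\to\eta_r$.

**Theorem 2.** *Fix $\tau,\lambda>0$, $\mu\in(0,1)$ and $\eta\in(0,1/2)$. Let $t=\lceil\tau\ell\rceil$, $m=\lceil N^\mu\rceil$ and $\kappa=\lceil N^\lambda\rceil$. Put*
$$\rho=\tau(1-H_2(\eta)),\qquad\theta=\min\big(\lambda,(1+\mu)/2\big).$$
*Then the infimum of the score over $(m,\kappa)$-schemes with error at most $\eta$ is given by Table 1.*

**Efficient adversaries.** Our attacks enumerate exponentially many candidates. The next theorem shows that no efficient general attack exists if one-way functions do.

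**Theorem 3.** *Fix $0<\gamma<1/3$, and let $t=\lceil N^\gamma\rceil$ and $m=\kappa=t^3$. Every scheme with error $o(1)$ has score $(1-o(1))N$. A polynomial-time scheme with error $o(1)$, against which every probabilistic polynomial-time Bob gets at most $1+o(1)$ matches in expectation, exists if and only if one-way functions exist.*

Both proofs are in Appendix B.

## 5 Conclusion

The matching game can be won by a useful encoder, and quantization describes how useful that encoder can be. We draw two lessons.

**Long keys stop helping.** Up to logarithmic factors, each key bit hides one more cell until there are $\sqrt{mN}$ cells. Past that point the learner gives Bob a search space of size $N^m$, however complicated the encoder is.

**Winning the game is a narrow guarantee.** The scheme behind Theorem 3 holds every efficient Bob to random guessing, yet $m$ known pairs let him decrypt almost every record. An unsolved matching challenge therefore says little about an adversary who can identify a few encodings.

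## A The Attack on Short Keys

*Proof of Proposition 2.* For every key $k$, let $h_k$ be its most accurate $p$-shortlist. Then $\mathbb E_k\alpha_k(h_k)\ge\alpha$. Put
$$\varepsilon=\alpha/10,\qquad R=N^5,\qquad\Delta=\ell^2\sqrt{Np},\qquad s=\sqrt{N(\kappa+\ell)}.$$

**Shrink the domain.** Bob places his originals in random distinct slots of a list of length $R$, and fills the other slots with fresh samples. Up to statistical distance $N^2/R$, this is the following experiment. Draw a *pool* of $R$ independent records under Alice's key, and draw her $N$ records from the pool with replacement. Bob sees the pool's originals, the slots drawn, and the $N$ shuffled encodings.

We analyze this experiment. From now on $x$ denotes a slot. The symbols $\mathbb E_x$ and $\mathbb E_y$ denote independent uniform averages over the pool's slots and encodings, and $\|\cdot\|_2$ is the norm associated with $\mathbb E_x$.

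**Test each key.** For a candidate key $k'$, let $q(x)$ be the probability that $h_{k'}(y)$ contains the original in slot $x$, when $y$ encodes a fresh sample under $k'$. Call $x$ *light* if $q(x)\le p/\varepsilon$.

Let $f(x,y)=1$ if $x$ is light, $x\in h_{k'}(y)$, and $h_{k'}(y)$ contains at most $2pR$ slots. Otherwise let $f(x,y)=0$. Thus $\mathbb E_xf(x,y)\le2p$ for all $y$. Bob computes
$$A(x)=\sum_if(x,y_i)-Nq(x)\mathbf 1[x\text{ light}],\qquad U=\sum_jA(x_j)-N\,\mathbb E_xA(x).$$
Call $k'$ *admissible* if $\|A\|_\infty\le\Delta$ and $h_{k'}$ is sparse. Bob picks an admissible key $\hat k$ maximizing $U$, and applies Lemma 2 to $h_{\hat k}$.

**No admissible key is overrated.** Condition on the true key $k$ and on the pool. Let $\operatorname{acc}(k')$ be the average of $f$ over the $R$ true pairs. We claim that, with probability $1-o(1)$, every admissible $k'$ satisfies
$$U\le(\operatorname{acc}(k')+\varepsilon)N.\tag{8}$$

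Fix $k'$, and define the correctly centered functions
$$A^\circ(x)=\sum_if(x,y_i)-N\mathbb E_yf(x,y),\qquad B(y)=\sum_jf(x_j,y)-N\mathbb E_xf(x,y).$$
The function $\zeta=A-A^\circ$ does not depend on the $N$ records. Defining $U^\circ$ from $A^\circ$ as $U$ is defined from $A$, we have
$$U=U^\circ+\sum_j\big(\zeta(x_j)-\mathbb E_x\zeta\big).$$
Call a sample of $N$ records *typical* if:

1. $|B(y)|\le\Delta$ for every encoding $y$ in the pool;
2. $\|A^\circ\|_2\le\Delta$;
3. $\sum_j(\zeta(x_j)-\mathbb E_x\zeta)\le4\sqrt N\|\zeta\|_2$;
4. $|U^\circ-N\operatorname{acc}(k')|\le\varepsilon N/2$.

Condition 1 fails with probability $o(1)$, by Bernstein's inequality and a union bound. So does condition 2, because $\mathbb E\|A^\circ\|_2^2\le2Np$. Condition 3 fails with probability at most $1/16$, by Chebyshev's inequality.

For condition 4, write $U^\circ=\sum_{i,j}\bar f(x_j,y_i)$, where $\bar f=f-\mathbb E_xf-\mathbb E_yf+\mathbb E_x\mathbb E_yf$. The diagonal sum has variance $O(N)$ and mean within $2Np$ of $N\operatorname{acc}(k')$. The off-diagonal terms have mean zero and second moment at most $2p$, and two of them are uncorrelated unless they use the same two records. So $\operatorname{Var}U^\circ=O(N+N^2p)=o(N^2)$, and condition 4 fails with probability $o(1)$.

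A sample is thus typical with probability at least $1/2$, uniformly in $k'$ and the pool. Apply both tails of McDiarmid's inequality to the Hamming distance from the typical set. Except with probability $2e^{-s^2/N}=2e^{-\kappa-\ell}$, the actual sample differs in at most $s$ records from some typical sample. Mark that sample's quantities with primes.

If $k'$ is admissible on the actual sample, then bilinearity and condition 1 give
$$U-U'=\sum_j\big(A(x_j)-A(x_j')\big)+\sum_i\big(B'(y_i)-B'(y_i')\big)\le4s\Delta.$$
Also $\zeta=A-(A^\circ)'-\sum_i\big(f(\cdot,y_i)-f(\cdot,y_i')\big)$. Each $f(\cdot,y)$ has norm at most $\sqrt{2p}$, so $\|\zeta\|_2\le2\Delta+3s\sqrt p$. Conditions 3 and 4 now yield
$$U\le N\operatorname{acc}(k')+\varepsilon N/2+4\sqrt N\,(2\Delta+3s\sqrt p)+4s\Delta.$$
The last two terms are $O\big(N\ell^2\sqrt{p(\kappa+\ell)}\big)=o(N)$. A union bound over the $2^\kappa$ keys proves (8).

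**The true key passes.** Take $k'=k$. With probability $1-o(1)$, the pool has the following three properties.

- No encoding in the pool has more than $2pR$ slots in its shortlist, by the Chernoff bound.
- Each slot $x$ is listed by a fraction $q(x)\pm N^{-2}$ of the pool's encodings, by Hoeffding's inequality.
- $\operatorname{acc}(k)\ge\alpha_k(h_k)-2\varepsilon$, because non-light originals have $\mathcal D$-mass at most $\varepsilon$ by Markov's inequality.

For such a pool, $\|\zeta\|_\infty\le1/N$, and each $A^\circ(x)$ is a centered binomial of variance $O(Np/\varepsilon)$. By Bernstein's inequality, §2.1.2 and condition 4, with probability $1-o(1)$ the true key is admissible and has $U\ge(\operatorname{acc}(k)-\varepsilon)N$.

**Conclude.** Together with (8), this gives $\operatorname{acc}(\hat k)\ge\alpha_k(h_k)-4\varepsilon$. The hypotheses imply $\kappa=o(N)$. So Hoeffding's inequality and a union bound over keys give $\operatorname{cor}(h_{\hat k})\ge(\alpha_k(h_k)-5\varepsilon)N$ with probability $1-o(1)$. All estimates are uniform in $k$. By Lemma 2, the score is at least $\varepsilon(\alpha-6\varepsilon-o(1))N/d=\Omega_\alpha(N/d)$. ∎

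## B Omitted Proofs

*Proof of Theorem 2.* Note that $\theta<1$, that $\eta=\eta_\rho$, and that $\eta_r$ is continuous and strictly decreasing in $r$.

If $\rho<\theta$, apply Theorem 1(a) with $M=\lfloor N^r\rfloor$ for $r$ slightly above $\rho$.

If $\theta<\rho\le1$, Theorem 1(b) gives score $\Omega(N^r)$ for every $r\in(\theta,\rho)$. A public quantizer gives score at most $N^r$ for every $r\in(\rho,\tau)$.

Let $\rho>1$, and fix $\eta'\in(\eta,\eta_1)$. With $g_y$ as in Lemma 1, use the shortlist $\{x:\operatorname{dist}(x,g_y)\le\eta'\}$. Its mass is at most $2^{-t(1-H_2(\eta'))}=o(1/N)$, and its expected accuracy is at least $1-\eta/\eta'$ by Markov's inequality. Proposition 3 gives the lower bound as $\eta'\uparrow\eta_1$.

For the upper bound, fix $r\in(0,1)$ and a probability $f>1-\eta/\eta_r$. Publish $x$ with probability $f$, and otherwise publish its cell in an optimal quantizer with $\lfloor N^r\rfloor$ cells. The error is at most $(1-f)\eta_r+o(1)<\eta$. The published records contribute at most $fN$ to the score, and the cells at most $N^r$ by Lemma 3. Let $f\downarrow1-\eta/\eta_r$ and then $r\uparrow1$. ∎

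*Proof of Theorem 3.* The first claim follows from Proposition 3 with shortlists of radius $1/4$. They have mass at most $e^{-t/8}$ and expected accuracy $1-o(1)$.

**Necessity.** Suppose one-way functions do not exist. Then, for infinitely many input lengths, a uniformly random preimage under any efficient function can be sampled efficiently, up to any fixed inverse-polynomial average statistical distance [IL89]. Apply this to the map from Alice's coins to Bob's view. By repeated sampling, Bob estimates the posterior probability of each pair with expected error at most $N^{-3}$. A maximum-weight matching for these estimates is within $o(1)$ of the optimal score, which is $(1-o(1))N$.

**The scheme.** If one-way functions exist, there is a pseudorandom function $F$ with $t$-bit keys, $t$-bit inputs and one-bit outputs [GGM86, HILL99]. Write $x[j]$ for the $j$th bit of $x$.

For each $j\le t$, the key contains a uniform $s_j\in\{0,1\}^{3t}$ and a universal hash function $G_j$ from $3t$ bits to $t$ bits. This takes $O(t^2)$ bits in total. Every encoding includes all the $G_j$, followed by one of two things:

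- With probability $1/\ell$, a *hint* $(j,\,i,\,x[j]\oplus s_j[i])$, for uniform $j$ and $i$.
- Otherwise, a *ciphertext* $\big(r,\,(x[j]\oplus F_{G_j(s_j)}(r))_{j\le t}\big)$, for uniform $r$.

With labels for coordinate $j$, half of the training set reveals all of $s_j$ with probability $1-o(1)$. This gives a classifier with error at most $1/\ell$. The learner tries every $j$ and selects a classifier using the other half, so its error is $o(1)$.

**Security.** We may assume that Bob first reshuffles the encodings. His expected number of matches is then $N$ times the probability that he matches the first encoding correctly.

The *type* of a record is either "ciphertext" or "hint for $j$". Let $Z$ consist of the list of originals, the types of all originals and all encodings, the hints, and the index of the original behind the first encoding.

The hints alone are independent of the $s_j$. Given the hints and the types of the encodings, the law of the rest of $Z$ depends on $s_j$ only through two quantities:

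- the number of ones among the bits $x[j]$ of the records of type "hint for $j$", excluding the record behind the first encoding;
- that record's bit $x[j]$, if it has this type.

These take at most $2N$ values together. So $s_j$ has average min-entropy at least $3t-\log_2(2N)$ given $Z$ and the other $s_{j'}$. The leftover hash lemma [DORS08] says that hashing a source of average min-entropy $h$ to $t$ bits has statistical error at most $2^{(t-h)/2}$. Hence the keys $G_j(s_j)$ are jointly $2^{-\Omega(t)}$-close to uniform given $Z$ and the $G_j$.

Given $Z$, the still unassigned ciphertext records are assigned to the remaining ciphertext positions uniformly, independently of the $s_j$. Bob's view, and the correctness of his first guess, can therefore be simulated from $Z$, the $G_j$, and oracles for the pseudorandom functions. The nonces $r$ repeat with negligible probability. So replacing all ciphertexts by uniform strings changes his success probability by only $N^{-\omega(1)}$.

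After this replacement, reveal the $s_j$ and the originals behind all hints other than the first encoding. With overwhelming probability, $(1-o(1))N$ originals remain. If the first encoding is a ciphertext, its original is uniform among them. If it is a hint, its original is uniform among those with the indicated bit, and there are at least $N/3$ of these with overwhelming probability. Bob therefore succeeds with probability at most
$$\frac{1+o(1)}N+\frac3{\ell N}+N^{-\omega(1)}=\frac{1+o(1)}N.\qquad∎$$
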